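# A Halving Rule for Deciding the Modal Logic $K^{\#}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nunn and Schwarzentruber introduced the logic $K^{\#}$ to reason about graph neural networks, and proved that its satisfiability problem is in $\mathsf{EXPTIME}^{\mathsf{NP}}$. We give a short proof that uses no integer programming and no bound on the size of models. Our algorithm keeps one counter per subformula and has two moves: add a successor, or halve the counters. The same proof gives the known optimal bound, $\mathsf{PSPACE}$.

## 1 Introduction

A graph neural network (GNN) classifies the vertices of a graph, and one would like to check what it has learnt. For instance, does a GNN that flags accounts in a social network flag every account that follows more bots than humans? Nunn and Schwarzentruber [12] address such questions with the modal logic $K^{\#}$, in which numbers of successors are compared by linear inequalities. Both the GNN and the property are written in $K^{\#}$, and it remains to solve the following problem.

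> **Satisfiability of $K^{\#}$**
> - input: a $K^{\#}$-formula $\varphi$
> - output: yes, if $\varphi$ holds at some vertex of some finite graph

Their main result [12, Theorem 3] is that this problem is decidable, in $\mathsf{EXPTIME}^{\mathsf{NP}}$. The bound was later lowered to $\mathsf{PSPACE}$ [11].

The difficulty is that a vertex may have arbitrarily many successors, of exponentially many kinds. The proofs in [11, 12, 15] overcome it through the theory of small solutions of integer linear programs. We replace that theory by one observation: *if the successors come in identical pairs, we can keep one from each pair and halve the constant terms of the inequalities.* More precisely, this paper provides:

- a seven-line algorithm that works directly on the full logic, with integers in binary and with shared subformulas;
- a self-contained proof that satisfiability is in $\mathsf{EXPTIME}$, which contains the theorem of [12] and needs no oracle;
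- the $\mathsf{PSPACE}$ bound, for which the only external result is Savitch's theorem.

The bounds themselves are known. The contribution is the proof.

*Outline.* Section 2 recalls the logic. Section 3 writes its truth conditions as one equation. Section 4 gives the algorithm and proves the theorem. Section 5 compares the proof with earlier ones and says where its ingredients come from.

## 2 Background on logic $K^{\#}$

### 2.1 Syntax

Formulas $\varphi$ and expressions $\xi$ are given by

$$
\varphi ::= p \mid \lnot\varphi \mid \varphi\lor\varphi \mid \xi\ge 0,
\qquad
\xi ::= c \mid 1_\varphi \mid \#\varphi \mid \xi+\xi \mid c\times\xi,
$$

where $p$ is a proposition and $c$ is an integer written in binary. A formula may be given as a directed acyclic graph (DAG), and $|\varphi|$ is the number of bits of its representation. The *modal depth* $md(\varphi)$ is the maximal nesting of $\#$ in $\varphi$.

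### 2.2 Semantics

A *graph* $G=(V,E,\ell)$ is a finite directed graph with a valuation $\ell(u)$ of the propositions at each vertex $u$. Formulas and expressions are evaluated at a vertex $u$:

- $p$ holds if $\ell(u)(p)=1$;
- $1_\varphi$ equals $1$ if $\varphi$ holds at $u$, and $0$ otherwise;
- $\#\varphi$ equals the number of successors of $u$ at which $\varphi$ holds.

Boolean connectives and arithmetic symbols have their usual meaning. In particular, truth at $u$ depends only on the part of $G$ reachable from $u$.

## 3 From formulas to matrices

Fix a formula $\varphi$. List its subformulas as $\varphi_1,\dots,\varphi_n=\varphi$, so that each comes after its proper subformulas and each proposition appears once. The *type* of a vertex $u$ is the row vector $tp(u)\in\{0,1\}^n$ of their truth values at $u$.

As in the translations from logic to GNNs [1, 12], we read each subformula as an inequality.

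| $\varphi_i$ | equivalent inequality |
|---|---|
| $p$ | $1_{\varphi_i}-1\ge0$ |
| $\lnot\varphi_j$ | $-1_{\varphi_j}\ge0$ |
| $\varphi_j\lor\varphi_{j'}$ | $1_{\varphi_j}+1_{\varphi_{j'}}-1\ge0$ |
| $\xi\ge0$ | $\xi\ge0$ |

After collecting terms, the $i$-th inequality has the form

$$
b_i+\sum_j C_{ji}\,1_{\varphi_j}+\sum_j A_{ji}\,\#\varphi_j\ \ge\ 0 .
$$

This defines $b\in\mathbb Z^n$ and $C,A\in\mathbb Z^{n\times n}$. They are computed bottom-up in polynomial time, since a sum lengthens the coefficients by at most one bit, and a product by $c$ by at most the length of $c$.

For $s\in\mathbb Z^n$, let $\theta(s)\in\{0,1\}^n$ have a $1$ in position $i$ exactly when $s_i\ge0$. At every vertex $u$ of every graph, we then have

$$
tp(u)=\theta\Big(b+tp(u)\,C+\sum_{(u,v)\in E}tp(v)\,A\Big). \tag{1}
$$

Moreover, when $\varphi_i$ is not a proposition, the table shows that

$$
\begin{aligned}
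C_{ji}\ne0 &\ \text{ implies }\ j<i \text{ and } md(\varphi_j)\le md(\varphi_i),\\
A_{ji}\ne0 &\ \text{ implies }\ md(\varphi_j)<md(\varphi_i).
\end{aligned}
\tag{2}
$$

## 4 Decidability

### 4.1 Design of the algorithm

Equation (1) suggests a procedure. We guess a type $\tau$ and set a vector of counters $s$ to $b+\tau C$. We then generate successors one at a time, adding $\rho A$ to $s$ for a successor of type $\rho$, until $\theta(s)=\tau$.

To keep the counters small, we also allow halving them. For all $s,z\in\mathbb Z^n$, with rounding taken in each coordinate,

$$
\theta(s+2z)=\theta(\lfloor s/2\rfloor+z). \tag{3}
$$

Indeed, $z_i$ is an integer, so $s_i/2\ge -z_i$ iff $\lfloor s_i/2\rfloor\ge -z_i$. Halving the counters thus amounts to deciding that all later successors count twice.

Write $\|s\|=\max_i|s_i|$. Let $M$ be one plus the sum of the absolute values of all entries of $b$, $C$ and $A$. Then $\|b+\tau C\|\le M$ and $\|\rho A\|\le M$ for all $\tau,\rho\in\{0,1\}^n$. Put $B=2^nM$.

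```
function gen(k)
1    guess τ ∈ {0,1}^n
2    s := b + τC
3    while k > 0 and θ(s) ≠ τ do
4        either  s := s + gen(k−1)·A        (add)
5        or      s := ⌊s/2⌋                 (halve)
6        if ‖s‖ > 2B then reject
7    return τ
```

**Fig. 1.** Nondeterministic generation of a type. A rejection aborts the whole run.

The algorithm calls $gen(md(\varphi)+1)$ (see Figure 1), and accepts if the call returns a vector $\tau$ with $\tau_n=1$.

**Example 1.** Consider $(\#p-6\ge0)\land(\#q-2\times\#p\ge0)$. We show only the counters of the two inequalities. A successor satisfying $p\land q$ contributes $\alpha=(1,-1)$, and one satisfying $\lnot p\land q$ contributes $\beta=(0,1)$. One successful execution of the loop is

$$
\begin{aligned}
(-6,0)&\xrightarrow{+\beta}(-6,1)\xrightarrow{\text{halve}}(-3,0)\xrightarrow{+\alpha}(-2,-1)\xrightarrow{+\beta}(-2,0)\\
&\xrightarrow{\text{halve}}(-1,0)\xrightarrow{+\alpha}(0,-1)\xrightarrow{+\beta}(0,0).
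\end{aligned}
$$

It describes a vertex with $2+4=6$ successors of the first kind and $1+2+4=7$ of the second.

### 4.2 Soundness and completeness

**Proposition 1.** *The algorithm has an accepting run iff $\varphi$ is satisfiable.*

*Proof.* Let $T_k$ be the set of vectors that $gen(k)$ can return. Given the guess $\tau$, say that a finite multiset $X$ of vectors of $\{0,1\}^n$ *completes* $s$ if

$$
\theta\Big(s+\sum_{\rho\in X}\rho A\Big)=\tau .
$$

Write $X\uplus\{\rho\}$ for $X$ with one more copy of $\rho$, and $2X$ for $X$ with all multiplicities doubled. The definition and identity (3) give:

- **(stop)** $\emptyset$ completes $s$ iff $\theta(s)=\tau$;
- **(add)** $X\uplus\{\rho\}$ completes $s$ iff $X$ completes $s+\rho A$;
- **(halve)** $2X$ completes $s$ iff $X$ completes $\lfloor s/2\rfloor$.

Completeness uses these equivalences from left to right, and soundness uses them from right to left.

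$\boxed{\Leftarrow}$ We show by induction on $k$ that $tp(u)\in T_k$ for every vertex $u$ of every graph. For $k=md(\varphi)+1$, a vertex satisfying $\varphi$ then gives an accepting run.

Guess $\tau=tp(u)$. If $k=0$, it is returned at once. Otherwise, let $X$ be the multiset of the types of the successors of $u$. Its elements are in $T_{k-1}$ by induction, and it completes the initial value of $s$ by (1). We use $X$ to guide the choices, repeating the following *round* until the loop exits.

1. For each $\rho$ of odd multiplicity in $X$, remove one copy of $\rho$ from $X$ and add $\rho A$ to $s$ (line 4).
2. All multiplicities in $X$ are now even. Halve them, and halve $s$ (line 5).

By (add) and (halve), $X$ completes $s$ throughout. A round makes at most $2^n$ additions. So if $\|s\|\le B$ when it starts, then $\|s\|\le B+2^nM=2B$ during the round, and $\|s\|\le B$ again when it ends. Since $\|s\|\le M\le B$ initially, line 6 never rejects.

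Each round at least halves the size of $X$. By (stop), the loop exits at the latest when $X$ becomes empty, and $\tau$ is returned.

$\boxed{\Rightarrow}$ We show by induction on $k$ that for each $\tau\in T_k$ there is a finite tree whose root $u$ satisfies

$$
tp(u)_i=\tau_i\quad\text{for all $i$ such that } md(\varphi_i)<k. \tag{4}
$$

For $k=md(\varphi)+1$ and $\tau_n=1$, this tree is a model of $\varphi$.

If $k=0$, any tree will do. Otherwise, consider a run of $gen(k)$ that returns $\tau$. By (stop), $\emptyset$ completes the last value of $s$. Going backwards through the loop with (add) and (halve), we obtain a finite multiset $X$ of elements of $T_{k-1}$ that completes the first value of $s$:

$$
\tau=\theta\Big(b+\tau C+\sum_{\rho\in X}\rho A\Big). \tag{5}
$$

For each occurrence of a vector $\rho$ in $X$, take a fresh copy of the tree that the induction hypothesis provides for $\rho$. Attach these trees below a new root $u$, which leaves the types of their vertices unchanged. Give the propositions at $u$ the values that they have in $\tau$.

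We check (4) by induction on $i$. It holds for propositions by construction. For any other $\varphi_i$ with $md(\varphi_i)<k$, compare the $i$-th coordinates of the right-hand sides of (1) and (5), using (2).

- If $C_{ji}\ne0$, then $j<i$ and $md(\varphi_j)<k$. So $tp(u)_j=\tau_j$, by the induction on $i$.
- If $A_{ji}\ne0$, then $md(\varphi_j)<k-1$. So $tp(v)_j=\rho_j$ for each child $v$ built for $\rho$, by the induction on $k$.

The two coordinates are therefore equal, that is, $tp(u)_i=\tau_i$. $\square$

### 4.3 Complexity

**Theorem 1.** *Satisfiability of $K^{\#}$ is in $\mathsf{PSPACE}$. In particular, it is decidable and belongs to $\mathsf{EXPTIME}\subseteq\mathsf{EXPTIME}^{\mathsf{NP}}$.*

*Proof.* At most $md(\varphi)+2$ calls are active at any time. Each stores $k$, $\tau$, and $n$ counters of absolute value at most $2B+M$, hence of $O(n+\log M)$ bits each. So the algorithm uses space polynomial in $|\varphi|$, and has $2^{poly(|\varphi|)}$ configurations.

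By Proposition 1, $\varphi$ is satisfiable iff an accepting configuration is reachable. A search of the configuration graph decides this in deterministic exponential time, even though some runs may be infinite. Savitch's theorem, $\mathsf{NPSPACE}=\mathsf{PSPACE}$ [14], gives deterministic polynomial space. $\square$

The bound is optimal. Modal logic K is $\mathsf{PSPACE}$-hard [10] and has the finite model property, and $\Diamond\psi$ can be written $\#\psi-1\ge0$.

## 5 Related work

*Earlier proofs.* Nunn and Schwarzentruber [12] enumerate Hintikka sets and introduce an integer variable for each truth assignment to the counted formulas. They pass the resulting exponential-size program to an oracle, relying on the theorem that integer programming is in $\mathsf{NP}$ [13].

Nunn, Sälzer, Schwarzentruber and Troquard [11] obtain $\mathsf{PSPACE}$ by two reductions, which remove sharing and then the terms $1_\psi$. They conclude with the theorem of Demri and Lugiez [5] on modal logic with Presburger constraints. That theorem rests in turn on bounds for solutions of integer linear systems, as does the coalgebraic treatment in [9].

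Schwarzentruber's lecture notes [15] give a direct tableau method, combined with quantifier-free Boolean algebra with Presburger arithmetic [8]. This route needs two bounds: one on the number of non-empty Venn regions [6], and one on their sizes. Benedikt, Lu, Motik and Tan [2] prove a $\mathsf{PSPACE}$ bound for truncated-ReLU GNNs that may also aggregate over predecessors. They first bound the tree models and then explore one on the fly.

The proof above has no such preliminary step. It never shrinks a model or a solution. The run in Proposition 1 follows the given model, however large, and the only estimate needed is $B+2^nM=2B$.

*Origin of the ingredients.* The matrices of Section 3 are, up to a shift of the thresholds, those of the translation from formulas to GNNs in [12], which extends that of Barceló et al. [1].

Generating successors one by one while storing only counters is the technique of Tobies [16] for graded modal logic. Ghosh and Schwarzentruber [7] use it for $K^{\#}$ when the branching factor is part of the input.

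Identity (3) underlies the automaton of Boudet and Comon [3] for linear inequalities, in a line of work that goes back to Büchi [4]; see also Wolper and Boigelot [17]. That automaton reads the unknowns in binary, least significant bit first. One of our rounds is one of its transitions, with the multiplicities of the $2^n$ types as unknowns.

What we add is the combination of the last two ideas. A letter of the automaton has $2^n$ bits, but it can be read one successor at a time, so a single extra move in the counter algorithm suffices. We are not aware of an earlier proof for $K^{\#}$ along these lines.

## 6 Perspectives

The soundness argument duplicates subtrees freely. It therefore does not apply as it stands to transitive graphs, or to GNNs with global readout, where copies also affect other counts. It would be interesting to know which of the variants of $K^{\#}$ proposed in [12] admit a halving rule.

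On the practical side, halving lets a run describe $N$ successors of the same type with $O(\log N)$ recursive calls. Whether this helps in a verification tool remains to be tested.

## References

1. P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. L. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
2. M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. *ICALP*, 2024. Extended version by Benedikt, Lu and Tan, arXiv:2404.18151.
3. A. Boudet, H. Comon. Diophantine equations, Presburger arithmetic and finite automata. *CAAP*, 1996.
4. J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
5. S. Demri, D. Lugiez. Complexity of modal logics with Presburger constraints. *J. Applied Logic* 8(3), 2010.
6. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34(5), 2006.
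7. A. Ghosh, F. Schwarzentruber. On counting graphs for modal logic with counting. arXiv:2610.26187, 2026.
8. V. Kuncak, M. Rinard. Towards efficient satisfiability checking for Boolean algebra with Presburger arithmetic. *CADE*, 2007.
9. C. Kupke, D. Pattinson, L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. arXiv:2009.00971, 2020.
10. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6(3), 1977.
11. P. Nunn, M. Sälzer, F. Schwarzentruber, N. Troquard. A logic for reasoning about aggregate-combine graph neural networks. *IJCAI*, 2024. arXiv:2405.00205.
12. P. Nunn, F. Schwarzentruber. A modal logic for explaining some graph neural networks. arXiv:2307.05150, 2023.
13. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 1981.
14. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.
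15. F. Schwarzentruber. Lecture notes on verifying graph neural networks. arXiv:2510.11617, 2025.
16. S. Tobies. PSPACE reasoning for graded modal logics. *J. Logic Comput.* 11(1), 2001.
17. P. Wolper, B. Boigelot. An automata-theoretic approach to Presburger arithmetic constraints. *SAS*, 1995.
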